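# A Single Hardness Construction for Layered Graph Security Games with Binary Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In a layered graph security game, a defender and an attacker each choose a path in a layered directed graph, and payoffs are zero-sum. Černý, Ling, Kroer and Iyengar showed that equilibria can be computed in polynomial time under linear utilities, whereas equilibria and both players' best responses are NP-hard to find under binary utilities. Their hardness argument uses two graph constructions and reductions from 3-SAT, MAX-SAT and MIN-SAT. We replace it with one game, whose expected payoff counts the edges inside a vertex set of prescribed size. Maximizing this count finds a clique, minimizing it finds an independent set, and all three hardness results follow. For completeness, we also verify the standard linear program for linear utilities with rational data.

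## 1 Introduction

When a patrol and an intruder both move through a network, each has exponentially many routes to consider. The *Layered Graph Security Games* (LGSGs) of Černý et al. [2024a] describe such encounters compactly. The main theoretical result of that paper, its Propositions 1, 3 and 5, is that the difficulty of these zero-sum games depends on how interdictions are counted. If penalties add up (*linear utilities*), an equilibrium can be computed in polynomial time. If one interdiction cancels the attacker's reward (*binary utilities*), it is NP-hard to find an equilibrium, a defender best response, or an attacker best response.

We show that the three hardness results have a common cause. Take an undirected graph, let one player choose a set $S$ of $c$ vertices, and let the other choose an edge $q$. The first player walks through the vertices *outside* $S$, and interdiction occurs at the endpoints of $q$. The attacker then escapes exactly when $q\subseteq S$, whichever role it plays. Against a uniformly random edge, an attacker choosing $S$ wants a clique, and a defender choosing $S$ wants an independent set.

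This note makes three contributions. (i) We realize this game as an LGSG and read all three hardness results off one payoff identity (Sections 4.2 and 4.3). The only hardness result we import is Karp's for CLIQUE. (ii) We thereby give a complete argument for the attacker's best response, which the original paper leaves to an analogous reduction from MIN-SAT. (iii) In a separate step, not needed for (i), we show that all three results persist when interdiction means sharing an edge (Section 4.4).

The simplification concerns the hardness half of the result. We include the linear half so that the whole result is proved here (Section 4.1), and claim no novelty for its algorithm.

## 2 Related Work

**Layered graph games.** Černý et al. [2024a] prove equilibrium hardness from 3-SAT, adapting Zhang et al. [2017]. Their defender chooses a truth assignment, and their attacker chooses one of several disjoint lanes, one per clause. We borrow these lanes. A second construction encodes clauses as paths through the assignment graph, enlarged by skip edges. It handles the defender's best response through MAX-SAT and the attacker's through MIN-SAT. The hardness of MIN-SAT is a further theorem, proved by Kohli et al. [1994] by reduction from MAX-2-SAT. We need neither the second construction nor this chain of reductions. That construction does have layers of bounded size, a feature that is not part of the stated result and that ours lacks.

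**Other network security games.** Separate reductions for the separate problems are also usual in neighboring models. Jain et al. [2011] use set cover and 3-SAT for their two best-response oracles, as do Černý et al. [2024b] for contested logistics. Samanta et al. [2026] use 3-SAT for the defender's problem in escape interdiction. Lin et al. [2026] use maximum cut, maximum coverage and knapsack for the two best responses and the Stackelberg equilibrium of an intrusion detection game.

**Covering edges by vertices.** Our payoff matrix is not new. The closest precedent is Xu [2016, Proposition 4.7 of the arXiv version], where a defender guards a fixed number of vertices in order to cover edges, and its best response is hard by reduction from vertex cover. Xu et al. [2015] use densest subgraphs to prove hardness in security games with information leakage. Maximizing and minimizing edge counts over vertex sets of fixed size are standard problems [Cai, 2008]. Our observation is that an LGSG can give this choice to either player, so that one construction suffices.

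**Bilinear games.** Zero-sum bilinear games over explicitly described polytopes are solvable by linear programming [Immorlica et al., 2011]. Section 4.1 follows the flow formulation of Černý et al. [2024a].

## 3 Layered Graph Security Games

The vertex set $\mathcal V$ is partitioned into layers $\mathcal V^1=\{s\},\mathcal V^2,\dots,\mathcal V^L$, where $L>1$. The defender $d$ and the attacker $a$ have edge sets $\mathcal E_d$ and $\mathcal E_a$. Every edge $e$ leads from a vertex $e^-$ to a vertex $e^+$ in the next layer. The pure strategies of player $i$ are the paths in $\mathcal E_i$ from $s$ to $\mathcal V^L$. They form a set $\mathcal P_i$, assumed nonempty.

### 3.1 Player Utilities

The attacker receives $u(p_d,p_a)$ and the defender receives its negative. All numerical data are rational and are given as tables.

- *Linear utilities* are specified by $Q:\mathcal E_d\times\mathcal E_a\to\mathbb Q$, and
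$$u(p_d,p_a)=\sum_{e_d\in p_d}\sum_{e_a\in p_a}Q(e_d,e_a).$$
- *Binary utilities* are specified by target values $r:\mathcal V^L\to\mathbb Q$ and an interdiction function $R:\mathcal E_d\times\mathcal E_a\to\{0,1\}$. The payoff is $0$ if $R(e_d,e_a)=1$ for some $e_d\in p_d$ and $e_a\in p_a$. Otherwise it is the value under $r$ of the last vertex of $p_a$.

### 3.2 Nash Equilibrium

A mixed strategy $x_i$ is a distribution on $\mathcal P_i$, written as a list of the paths in its support with their probabilities. We extend $u$ by taking expectations. A *best response* is a path that is optimal against a given opposing strategy. A *Nash equilibrium* (NE) is a pair of mixed strategies, each optimal against the other.

We use three classical facts.

1. A pair $(x_d,x_a)$ is an NE if and only if $x_d$ minimizes $\max_{p_a}u(x_d,p_a)$ and $x_a$ maximizes $\min_{p_d}u(p_d,x_a)$. The two optima coincide and are the *value* of the game [von Neumann, 1928].
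2. Rational linear programs are solvable in polynomial time [Khachiyan, 1979].
3. Given a simple graph and an integer $c$, it is NP-complete to decide whether the graph has a clique of size $c$ [Karp, 1972]. Complementing the graph gives the same statement for independent sets.

## 4 Computing Equilibria and Best Responses

We begin with the equilibrium problem.

**Proposition 1.** *Finding an NE of an LGSG with binary utilities is NP-hard, even when $r\equiv1$. So is deciding whether the value is $0$.*

In particular, the problem is hard for general utilities, as stated in Proposition 1 of Černý et al. [2024a]. We prove it in Section 4.3, together with the hardness of best responses.

### 4.1 Linear Utility Models

Let $\Gamma_d$ be the set of *unit flows*: nonnegative functions on $\mathcal E_d$ with outflow $1$ at $s$ and with inflow equal to outflow at every vertex outside $\mathcal V^1\cup\mathcal V^L$. A flow $f$ gives each attacker edge $e$ the weight
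$$w_f(e)=\sum_{e_d\in\mathcal E_d}Q(e_d,e)f(e_d).$$
The defender wants the heaviest attacker path to be as light as possible. After discarding the attacker edges that lie on no path of $\mathcal P_a$, we can express this as the linear program
$$
\begin{aligned}
\min_{f\in\Gamma_d,\ g\in\mathbb R^{\mathcal V}}\quad & g(s)\\
\text{subject to}\quad & g(e^-)\ge w_f(e)+g(e^+) && (e\in\mathcal E_a),\\
& g(v)=0 && (v\in\mathcal V^L).
\end{aligned}\tag{1}
$$
The routine verification is in the appendix, and gives the following.

**Proposition 2.** *An NE of an LGSG with linear utilities and rational $Q$ can be computed in polynomial time.*

### 4.2 One Game for Binary Utility Models

Let $\mathsf H$ be a simple graph with vertices $[n]=\{1,\dots,n\}$ and a set $\mathsf F$ of $k$ edges, and let $c$ be an integer. We assume $k\ge1$ and $1\le c<n$, since the clique and independent set problems are trivial otherwise.

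After the source $s$ come $n-c$ layers, each a copy of $[n]\cup\mathsf F$. All targets have value $1$. There are two roles, which can be assigned to the players in either order.

- The *selector* steps from $s$ to any $v\in[n]$, and from $v$ to any larger element of $[n]$ in the next layer.
- The *checker* steps from $s$ to any $q\in\mathsf F$, and from $q$ only to $q$ in the next layer.

For a selector edge entering a copy of $v$ and a checker edge entering a copy of $q$, set $R=1$ exactly when the two copies are in the same layer and $v\in q$. This game can be written down in polynomial time.

A checker path is an edge $q\in\mathsf F$. A selector path lists $n-c$ distinct vertices in increasing order, and we identify it with the set $S$ of the $c$ vertices it omits. Every $c$-subset of $[n]$ occurs exactly once. The two paths avoid interdiction precisely when both endpoints of $q$ are omitted. Hence, under either assignment of roles, the attacker's payoff is
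$$u=\mathbb 1[\,q\subseteq S\,].\tag{2}$$

### 4.3 Best Responses and Equilibria in Binary Utility Models

**Proposition 3.** *For each of the two players, finding a best response in an LGSG with binary utilities is NP-hard. The input consists of the game and an opposing strategy listed as $k$ paths with their probabilities. Hardness holds even when $r\equiv1$ and that strategy is uniform.*

*Proof of Propositions 1 and 3.* Let the checker play its $k$ paths uniformly. By (2), the attacker's expected payoff when the selector plays $S$ is
$$\frac{\text{number of edges of }\mathsf H\text{ inside }S}{k}.$$
If the attacker is the selector, it maximizes this quantity, so every best response is a clique whenever $\mathsf H$ has a clique of size $c$. If the defender is the selector, it minimizes this quantity, so every best response is independent whenever $\mathsf H$ has an independent set of size $c$. In either case, inspecting one best response decides an NP-complete problem. This proves Proposition 3.

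Keep the defender as the selector. By (2), a mixed strategy holds every attacker path to payoff $0$ if and only if every set in its support is independent. Payoffs are nonnegative, so the value is $0$ exactly when $\mathsf H$ has an independent set of size $c$. In that case, every path in the support of the defender's equilibrium strategy is such a set. Inspecting one of these paths therefore decides the independent set problem. This proves Proposition 1. ∎

*Remark.* Proposition 1 does not depend on writing strategies as lists. The proof applies to any format from which the value, or one path in the defender's support, can be extracted in polynomial time.

### 4.4 Interdiction by Shared Edges

Propositions 1–3 make up the full result of Černý et al. [2024a]. Although their statements allow any $R$, their best-response instances use the natural rule that interdiction occurs on a shared edge. This restriction can be recovered here, and it extends to the equilibrium problem.

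**Proposition 4.** *Propositions 1 and 3 remain true under the additional restriction $R(e_d,e_a)=\mathbb 1[e_d=e_a]$.*

The proof, given in the appendix, subdivides all edges and makes each interdicting pair run together for one step.

## 5 Conclusion

Under binary utilities, the hardness of equilibria and of both best responses in LGSGs follows from the single identity $u=\mathbb 1[q\subseteq S]$. The layers fix the size of $S$, and the assignment of roles determines whether the edges inside $S$ are to be maximized or minimized. Together with the flow program for linear utilities, this gives a short, complete proof of the result of Černý et al. [2024a].

## A Proofs

**Proposition 2.** *An NE of an LGSG with linear utilities and rational $Q$ can be computed in polynomial time.*

*Proof.* The edge marginals of any $x_d$ form a unit flow. Conversely, given a unit flow $f$, follow edges of positive flow from $s$. By conservation, this walk reaches $\mathcal V^L$. Give the resulting path a probability equal to the least flow on it, subtract that amount along the path, and repeat while flow leaves $s$. Each round preserves conservation and empties an edge, so there are at most $|\mathcal E_d|$ rounds. Once nothing leaves $s$, the remaining flow vanishes layer by layer. We have thus found, in polynomial time, a strategy with marginals $f$.

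If $x_d$ has marginals $f$, linearity of expectation gives $u(x_d,p_a)=\sum_{e\in p_a}w_f(e)$. Summing the constraints of (1) along $p_a$ shows that every feasible $g$ satisfies
$$g(s)\ge\max_{p_a}u(x_d,p_a).$$
Equality is attained by letting $g(v)$ be the largest $w_f$-weight of an attacker path from $v$ to $\mathcal V^L$. A vertex with no such path meets no remaining attacker edge and can be given $g(v)=0$.

Hence an optimal solution of (1) yields a strategy minimizing $\max_{p_a}u(x_d,p_a)$. Exchanging the players and replacing $Q$ by $-Q^{\mathsf T}$ yields an optimal attacker strategy. Both programs have polynomial size, so Facts 1 and 2 complete the proof. ∎

**Proposition 4.** *Propositions 1 and 3 remain true under the additional restriction $R(e_d,e_a)=\mathbb 1[e_d=e_a]$.*

*Proof.* In the game of Section 4.2, the players have no edge in common, and any two edges with $R=1$ join the same two layers. List these pairs as $(e_d^j,e_a^j)$ for $j=1,\dots,M$, noting that $M\ge1$.

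Insert $2M$ new layers between every two consecutive layers, and subdivide each edge $e$ by its own new vertices $e(1),\dots,e(2M)$. For each $j$ and each $t\in\{2j-1,2j\}$, identify $e_d^j(t)$ with $e_a^j(t)$. These two vertices lie in the same layer.

Since $t$ determines $j$, each new vertex is identified with at most one other vertex, and that vertex belongs to the opposing player. Each player's graph is therefore a subdivision of its old graph, and has the same paths.

If $R(e_d,e_a)=1$, the subdivisions of $e_d$ and $e_a$ share an edge by construction. Otherwise they share no new vertex, and hence no edge, because every edge now has a new endpoint. Thus the shared-edge rule gives every pair of paths its old payoff. The transformation takes polynomial time and preserves (2), so the proof in Section 4.3 applies unchanged. ∎
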